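\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\RS}{R_{\mathrm S}}
\newcommand{\RC}{R_{\mathrm C}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\bff}{BF}
\DeclareMathOperator{\gp}{GP}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Speed of Near-Perfect Testing\\ for the Mean of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

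\begin{abstract}
When the mean of a Gaussian process lies outside the reproducing kernel Hilbert space (RKHS) of its covariance, a single trajectory distinguishes it from zero without error, provided that the model is known. We determine how much of this phenomenon survives when the covariance is unknown. For every nonzero mean and every injective covariance, we give a spectral formula for the smallest type I error attainable at fixed power from \(n\) curves. For every mean outside the RKHS, a second formula gives the smallest sum of the two errors. Both are exact up to a factor \(1+o(1)\) in the sample size and need no decay or spacing condition on the eigenvalues. Outside the RKHS the errors are positive but superexponentially small: they are powers of \(1/n!\) in polynomial examples and of order \(\exp(-cn^2)\) for geometric spectra. Both rates are attained by one Bayes factor, which has no tuning parameters and is exactly calibrated at every sample size. The lower bounds apply to all rotation-invariant tests, and more generally to all tests that keep their power under arbitrarily small rotations of the alternative.
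\end{abstract}

\section{Introduction}

In functional data analysis (FDA) each observation is a whole curve, and one of the first questions asked of a sample is whether its mean is zero \citep{horvath2012,zhang2013}. For Gaussian data this question has a peculiarly infinite-dimensional feature. Let \(K\) be the covariance and \(\Hcal(K)\) its reproducing kernel Hilbert space (RKHS). The laws with means \(0\) and \(\mu\) are equivalent if \(\mu\in\Hcal(K)\) and mutually singular otherwise \citep{feldman1958}. We call these the \emph{regular} and the \emph{singular} case. In the singular case a statistician who knows \(\mu\) and \(K\) can decide without error from one curve. This fact underlies near-perfect classification \citep{delaigle2012,berrendero2018}, and a related singularity has been used to explain the success of kernel two-sample tests \citep{santoro2025}.

\citet{berrendero2026} recently proposed a Bayesian test of \(H_0:\mu\equiv0\). In the regular case they show that the posterior probability of \(H_0\) decays exponentially, also when \(K\) is replaced by an estimate. They leave aside the singular case, which they describe as near-perfect testing. It raises a basic question. The error-free test uses infinitely many eigenfunctions of \(K\), whereas \(n\) curves span only \(n\) dimensions. How close to perfect can a test be if it has to learn the relevant directions from the sample?

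We answer this question for every Gaussian process with injective covariance. Let \((\lambda_k,\phi_k)\) be the eigenpairs of \(K\), write \(\mu_k=\langle\mu,\phi_k\rangle\), and define for \(\kappa>0\)
\begin{equation}\label{eq:DVd}
D(\kappa)=\sum_k\frac{\mu_k^2}{\lambda_k+\kappa},\qquad
V(\kappa)=\sum_k\frac{\lambda_k\mu_k^2}{(\lambda_k+\kappa)^2},\qquad
d(\kappa)=\sum_k\frac{\lambda_k^2}{\lambda_k^2+\kappa^2}.
\end{equation}
Here \(D\) and \(V\) are the mean and variance of a curve projected on the regularized Fisher direction \((K+\kappa)^{-1}\mu\), so \(\delta^2=D^2/V\) is the squared effect size in that direction. The effective dimension \(d\) decreases continuously from \(\infty\) to \(0\), and we denote its inverse by \(\kb\). Our two rates are
\begin{equation}\label{eq:rates}
\RS(x)=\frac12\int_0^x\log\{1+\delta^2(\kb(y))\}\,dy,\qquad
\RC(x)=\frac12\int_0^x\log\{1+D(\kb(y))\}\,dy.
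\end{equation}
We prove that the optimal type I error at any fixed power is \(\exp\{-\RS(n+o(n))\}\). In the singular case, the optimal sum of the two errors is \(\exp\{-\RC(n+o(n))\}\). These statements are the counterparts of Stein's lemma and Chernoff's theorem \citep{chernoff1952} for a problem in which the classical exponents are infinite. Optimality refers to tests that do not rely on exact knowledge of the high-order eigenfunctions, in a sense made precise in Section~\ref{sec:optimality}. A single explicit Bayes factor attains both rates at every alternative.

In finite dimension, the optimal exponent \(\frac12\log(1+\mu'K^{-1}\mu)\) is classical. It is attained by Hotelling's test \citep{bahadur1971,hsieh1979} and by combinations of step-down tests \citep{mudholkar1980}, and \(\RS\) recovers it in the regular case. For the singular case we are not aware of an earlier determination of the optimal testing error. The closest quantitative work concerns classification: \citet{wakayama2021} obtain exponential upper bounds, under a boundedness condition that excludes Gaussian processes.

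Our test is assembled from known ingredients, credited in Section~\ref{sec:test}. Its analysis uses the splitting of the spectrum familiar from high-dimensional regression \citep{bartlett2020,kim2026}. Rotations are also an established source of lower bounds in prediction \citep{ng2004,measurement2026}. The main new steps are the two converses. The first bounds the information in a Gram matrix by integrating by parts along a data-dependent rotation, in the spirit of the entropy inequality of \citet{stam1959}. The second constructs the rare samples that limit the total error.

\subsection{Preliminaries and Notation}

We observe complete i.i.d.\ curves \(X_1,\dots,X_n\sim\gp(\mu,K)\), regarded as elements of \(L^2[0,1]\), and write \(\pp_{\mu,K}\) for their joint law. The letter \(K\) denotes both the covariance function and the covariance operator. Eigenvalues are listed in nonincreasing order. We set \(\|\mu\|_K^2=\sum_k\mu_k^2/\lambda_k\), which is finite exactly in the regular case.

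Euclidean, \(L^2\) and operator norms are all written \(\|\cdot\|\). A prime denotes transposition, \(\one\) is a vector of ones, and \(s_{\min}\) is the smallest singular value. Priors are denoted by \(\Pi\) and posteriors by \(\Pi_n\). Constants \(C\) may change from line to line and never depend on \(n\).

\subsection{Organization of the Paper}

Section~\ref{sec:test} constructs the Bayes factor. Section~\ref{sec:theory} states its contraction rates and the two optimality theorems, and Section~\ref{sec:examples} evaluates the rates in examples. Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{app:proofs}.

\section{A Spectral Approach to Bayesian Testing}\label{sec:test}

We test \(H_0:\mu\equiv0\) against \(H_1:\mu\not\equiv0\), with the covariance unknown under both hypotheses. The following condition is in force throughout.

\begin{assumption}\label{ass:model}
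The sample paths are almost surely continuous and the covariance operator is injective.
\end{assumption}

Continuity only serves to keep us in the usual FDA model. The proofs work unchanged in any infinite-dimensional separable Hilbert space.

\subsection{Likelihood and Prior Distributions}

Let \(n\ge2\), and let \(v_1,\dots,v_n\) be the ordered orthonormal eigenvectors of the uncentered Gram matrix \(G=[\langle X_i,X_j\rangle]_{i,j=1}^n\). Define
\[
\tau_p=\frac1n\sum_{j>p}(v_j'\one)^2,\qquad p=0,\dots,n-1.
\]
These quantities are almost surely well defined and positive, because \(G\) has a Lebesgue density. We have \(\tau_0=1\), and \((n-1)(1/\tau_p-1)\) is Hotelling's statistic for the first \(p\) uncentered principal component scores.

Under \(H_0\) the law of \(G\) is invariant under orthogonal conjugation, whatever \(K\) is. Hence \(((v_j'\one)^2/n)_{j\le n}\) is Dirichlet\((\frac12,\dots,\frac12)\), and the ratios \(\tau_j/\tau_{j-1}\), \(1\le j<n\), are independent Beta\((\frac{n-j}2,\frac12)\) variables. This is the exactness principle of \citet{lauter1998}, applied to the step-down statistics of \citet{roy1958}. Let \(H^{(j)}\) be the corresponding beta distribution function, and define \(Q_j\) as the upper \(H^{(j)}(\tau_j/\tau_{j-1})\)-quantile of the \(\chi_1^2\) law. Then \(Q_1,\dots,Q_{n-1}\) are i.i.d.\ \(\chi_1^2\) under every null distribution.

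As in \citet{johnson2005}, we specify the alternative directly for these statistics. Given \((p,g)\), the first \(p\) of them are inflated by the factor \(1+g\). We use the priors
\[
\Pi(p)=\frac{n}{(n-1)p(p+1)}\quad(1\le p<n),\qquad \Pi(g)=\frac{n}{(n+g)^2}\quad(g>0),
\]
the second being a hyper-\(g/n\) prior \citep{liang2008}. With \(W_p=Q_1+\dots+Q_p\), the Bayes factor is
\begin{equation}\label{eq:bf}
\bff_n=\sum_{p=1}^{n-1}\Pi(p)\int_0^\infty(1+g)^{-p/2}\exp\left\{\frac{g\,W_p}{2(1+g)}\right\}\Pi(g)\,dg.
\end{equation}
The inflation model is used only to define \eqref{eq:bf}. All our results are proved under the actual law \(\pp_{\mu,K}\).

\subsection{Decision Criteria}

A prior probability \(\pi_0\in(0,1)\) for the null gives
\[
\Pi_n(H_0)=1-\Pi_n(H_1)=\frac{\pi_0}{\pi_0+(1-\pi_0)\bff_n}.
\]
To test at level \(\alpha\), we reject when \(\bff_n\ge1/\alpha\). The computation takes one \(n\times n\) eigendecomposition and a one-dimensional integral.

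\section{Asymptotic Theory}\label{sec:theory}

In this section \((\mu,K)\) is fixed and \(n\to\infty\). The functions \(\RS\) and \(\RC\) are increasing and convex (Lemma~\ref{lem:rates}). In the regular case \(\RS(n)\sim\frac n2\log(1+\|\mu\|_K^2)\). In the singular case both grow faster than linearly, and \(\RC\le\RS\le2\RC+O(1)\).

\subsection{Consistency and Contraction Rates}

Under the null, the Bayes factor is exactly calibrated and the posterior contracts at the parametric rate.

\begin{theorem}\label{th:null}
Under \(H_0\), the law of \(\bff_n\) does not depend on \(K\), and \(\E[\bff_n]=1\). In particular, \(\pp_{0,K}(\bff_n\ge1/\alpha)\le\alpha\) for all \(n\), \(K\) and \(\alpha\). Moreover, \(\Pi_n(H_1)=O_{\pp}(n^{-1/2})\).
\end{theorem}

Under the alternative we obtain the exact rate, whether or not the mean lies in the RKHS.

\begin{theorem}\label{th:alt}
Let \(\mu\not\equiv0\) and \(\eta\in(0,1)\). With \(\pp_{\mu,K}\)-probability tending to one,
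\[
\RS((1-\eta)n)\le\log\bff_n\le\RS((1+\eta)n).
\]
Equivalently, \(\Pi_n(H_0)=\exp\{-\RS(n+o_{\pp}(n))\}\).
\end{theorem}

\begin{remark}
A scalar observation with effect size \(\delta\) and unknown variance contributes \(\frac12\log(1+\delta^2)\) to the evidence. Thus \(\RS\) credits the \(m\)-th curve with the effect size available after \(m\) effective dimensions have been learned.
\end{remark}

\subsection{On Optimality of the Contraction Rates}\label{sec:optimality}

A lower bound must exclude tests tailored to one alternative. For instance, Brownian motion with mean \(\mu\equiv1\) is detected perfectly by checking whether \(X_1(0)=1\). We ask only that power be preserved under very small perturbations.

Let \((\nu_k,\psi_k)\) be the eigenpairs of the second moment operator \(M=K+\mu\otimes\mu\). For \(r\ge0\), let \(\mathcal U_r\) consist of the orthogonal operators that act on the span of finitely many of \(\psi_{r+1},\psi_{r+2},\dots\) and fix its orthogonal complement. For \(U\in\mathcal U_r\), the process \(UX\) satisfies Assumption~\ref{ass:model}, has the same \(\lambda_k\) and \(\mu_k\) as \(X\), and obeys
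\[
\E\|UX-X\|^2\le4\sum_{k>r}\nu_k.
\]
This is as small as we like when \(r\) is large. For a possibly randomized test \(\varphi\) based on \(n\) curves, put
\[
\alpha(\varphi)=\sup_{K_0}\E_{0,K_0}[\varphi],\qquad
\beta_r(\varphi)=\sup_{U\in\mathcal U_r}\E_{U\mu,\,UKU^*}[1-\varphi],
\]
where \(K_0\) ranges over the covariances allowed by Assumption~\ref{ass:model}.

A statistic is \emph{rotation invariant} if it is unchanged when one orthogonal operator is applied to all curves. The Bayes factor \eqref{eq:bf} and the usual \(L^2\), \(F\) and principal component tests have this property. For such tests, \(\beta_r\) is simply the type II error at \((\mu,K)\).

\begin{theorem}\label{th:stein}
Let \(\mu\not\equiv0\), \(r\ge0\) and \(\beta,\eta\in(0,1)\). For all large \(n\), every test with \(\beta_r(\varphi)\le\beta\) satisfies
\[
\alpha(\varphi)\ge\exp\{-\RS((1+\eta)n)\}.
\]
Consequently, if \(B_n\ge0\) is rotation invariant and has expectation at most one under every null, then \(\pp_{\mu,K}\{\log B_n>\RS((1+\eta)n)\}\to0\).
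\end{theorem}

The competing test may be built with full knowledge of \((\mu,K)\), so only the rotation is unknown to it. Even so, it cannot save a positive fraction of the sample relative to \eqref{eq:bf}.

\begin{remark}
In the regular case the proof uses no rotations and only the null \(\gp(0,M)\). The exponent \(\frac12\|\mu\|_K^2\) that \citet{berrendero2026} obtain for a plug-in posterior exceeds \(\frac12\log(1+\|\mu\|_K^2)\). It therefore cannot be achieved by a Bayes factor whose expectation is at most one under every null covariance.
\end{remark}

\subsection{Near-Perfect Testing}

The oracle test has both errors equal to zero. The next result identifies the best attainable substitute.

\begin{theorem}\label{th:chernoff}
Let \(\mu\notin\Hcal(K)\), \(r\ge0\) and \(\eta\in(0,1)\). For all large \(n\):
\begin{enumerate}
\item[(i)] The test that rejects when \(\log\bff_n\ge\RC((1-\eta)n)\) has both errors at most \(\exp\{-\RC((1-\eta)n)\}\).
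\item[(ii)] Every test satisfies \(\alpha(\varphi)+\beta_r(\varphi)\ge\exp\{-\RC((1+\eta)n)\}\).
\end{enumerate}
\end{theorem}

The theorems can also be read as sample size formulas. As \(\alpha\to0\), the number of curves needed for level \(\alpha\) and a fixed power is asymptotic to \(\RS^{-1}(\log(1/\alpha))\). In the singular case, the number needed to bring both errors below \(\alpha\) is asymptotic to \(\RC^{-1}(\log(1/\alpha))\). The rule \(\bff_n\ge1/\alpha\), which involves neither \(\mu\) nor \(K\), achieves both.

\section{Examples}\label{sec:examples}

\paragraph{Polynomial spectra.}
Suppose that \(\lambda_k\asymp k^{-2a}\) and \(\mu_k^2\asymp k^{-2b}\) for large \(k\), with \(a>\frac12\) and \(\frac12<b<a+\frac12\). Then \(\kb(x)\asymp x^{-2a}\), and both \(D(\kb(x))\) and \(V(\kb(x))\) are of order \(x^{2a-2b+1}\). Hence
\[
\RS(n)\sim\RC(n)\sim(a-b+\tfrac12)\,n\log n.
\]
At the boundary \(b=a+\frac12\), both are asymptotic to \(\frac12n\log\log n\). Brownian motion with mean \(t^h\), \(0\le h<\frac12\), has \(a=1\) and \(b=1+h\). Its optimal total error is therefore \((n!)^{-(1/2-h)+o(1)}\).

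\paragraph{Geometric spectra.}
Suppose that \(\lambda_k\asymp e^{-ck}\) and \(\mu_k^2\asymp k^{-2b}\). Then \(\log\kb(x)=-cx+O(1)\), and \(\log D(\kb(x))\sim\log V(\kb(x))\sim cx\). Both rates are asymptotic to \(cn^2/4\).

\paragraph{The two rates can differ.}
Take Brownian motion with \(\mu=\sum_i2^{-i}\phi_{k_i}\), where \(k_i=2^{(2i)!}\), and let \(n_i=2^{(2i+1)!}\). For \(n_i/\log n_i\le x\le2n_i\), formula \eqref{eq:DVd} gives \(D(\kb(x))=x^{2+o(1)}\) and \(V(\kb(x))=x^{o(1)}\). Along \(n=n_i\), the optimal type I error at fixed power is \((n!)^{-2+o(1)}\), whereas the optimal total error is \((n!)^{-1+o(1)}\). So the factor two in \(\RS\le2\RC+O(1)\) cannot be reduced.

\section{Discussion}\label{sec:discussion}

With unknown covariance, the dichotomy between equivalence and singularity becomes a dichotomy between exponential and superexponential accumulation of evidence. The speed depends on how quickly the regularized norms in \eqref{eq:DVd} diverge. One of them, \(V\), is the squared functional Mahalanobis distance of \citet{berrendero2020}. Our results select the regularization that matters for testing: after \(m\) curves it is the solution of \(d(\kappa)=m\).

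The results are asymptotic at a fixed alternative, and they rely on Gaussianity and on complete observation of the curves. We make no claim about power against local alternatives or about numerical performance in small samples. On a fixed grid with a nonsingular covariance matrix the rate is exponential. It would be useful to know how fast a grid must be refined, or measurement noise reduced, to preserve \eqref{eq:rates}.

\appendix
\section{Proofs}\label{app:proofs}

We use three standard facts.
\begin{enumerate}
\item[(T1)] If \(Z\) is a centered Gaussian element of a Hilbert space with covariance \(T\), then \(|\|Z\|^2-\tr T|\le2\sqrt{u\tr T^2}+2\|T\|u\) with probability at least \(1-2e^{-u}\) \citep[Lemma~1, and a limit]{laurent2000}.
\item[(T2)] An \(n\times h\) standard Gaussian matrix with \(h\le n\) has \(s_{\min}\ge\sqrt n-\sqrt h-t\) with probability at least \(1-e^{-t^2/2}\) \citep[Theorem~II.13]{davidson2001}.
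\item[(T3)] There is a set of at most \(9^n\) unit vectors \(x\in\R^n\) such that \(\|E\|\le2\max_x|x'Ex|\) for every symmetric \(E\) \citep[Lemmas~5.2 and~5.4]{vershynin2012}.
\end{enumerate}

Most calculations take place in the eigenbasis of \(M\). Since \(M-K\) is positive and of rank one, \(\lambda_k\le\nu_k\) and \(\nu_{k+1}\le\lambda_k\). Hence
\begin{equation}\label{eq:interlace}
d(\kappa)\le\sum_k\frac{\nu_k^2}{\nu_k^2+\kappa^2}\le d(\kappa)+1.
\end{equation}
Put \(w_k=\langle\mu,\psi_k\rangle/\sqrt{\nu_k}\) and \(\xi_{ik}=\langle X_i,\psi_k\rangle/\sqrt{\nu_k}\). Under \(\pp_{\mu,K}\), each row \((\xi_{ik})_k\) has mean \(w\) and covariance \(\mathrm{Id}-ww'\). Define
\[
e_j(\kappa)=1-\|w\|^2+\sum_kw_k^2\left(\frac{\kappa}{\nu_k+\kappa}\right)^j,\qquad j=1,2.
\]

\begin{lemma}\label{lem:rates}
Let \(\mu\not\equiv0\).
\begin{enumerate}
\item[(i)] \(1-\|w\|^2=1/(1+\|\mu\|_K^2)\), \(e_1=1/(1+D)\), and \((1+\delta^2)e_2\to1\) as \(\kappa\to0\).
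\item[(ii)] \(e_j(\kappa)\le e_j(B\kappa)\le B^je_j(\kappa)\) for \(B\ge1\), and \(e_j(\kappa)/\kappa^j\to\infty\) as \(\kappa\to0\).
\item[(iii)] The integrands in \eqref{eq:rates} are positive and nondecreasing, with limit \(\log(1+\|\mu\|_K^2)\).
\end{enumerate}
\end{lemma}

\begin{proof}
The Sherman--Morrison formula gives \(\langle\mu,(M+\kappa)^{-1}\mu\rangle=D/(1+D)\), that is, \(e_1=1/(1+D)\). Direct differentiation gives \(e_2=e_1-\kappa\,\partial_\kappa e_1\) and \(V=D+\kappa\,\partial_\kappa D\). Therefore \(e_2=(1+V)/(1+D)^2\). Now \(V\le D\), and both increase to \(\|\mu\|_K^2\) as \(\kappa\downarrow0\). This proves (i).

The first part of (ii) holds termwise. For the second, injectivity gives \(\kappa D(\kappa)\to0\), so \(e_1/\kappa\to\infty\). Also \(e_2\ge e_1^2\).

For (iii), write \(D_j=\sum_k\mu_k^2(\lambda_k+\kappa)^{-j}\). By Cauchy--Schwarz,
\[
\partial_\kappa\log\delta^2=2\kappa(D_2^2-D_1D_3)/(DV)\le0.
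\]
The remaining assertions follow from \(\delta^2\ge D\) and the limits of \(D\) and \(V\).
\end{proof}

In the singular case \(D\le\delta^2\le D^2\) for small \(\kappa\), which gives \(\RC\le\RS\le2\RC+O(1)\). Moreover, each rate \(R\) is then convex with \(R(0)=0\) and \(R(x)/x\to\infty\). Factors \(1+o(1)\) and additive terms \(O(n)\) can therefore be absorbed by an arbitrarily small relative change in the argument of \(R\). We do so without further comment.

\subsection{Consistency and Contraction Rates}

\subsubsection{Proof of Theorem~\ref{th:null}}

\begin{proof}
The \(Q_j\) are i.i.d.\ \(\chi_1^2\), and \eqref{eq:bf} is a mixture of their likelihood ratios. With Markov's inequality, this proves all assertions but the last.

For the rate, realize the \(Q_j\) as the start of one infinite i.i.d.\ sequence. By the strong law, \(A=\sup_p\exp(W_p/2-p)\) is finite. When \(g\ge4e^2\),
\[
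\sum_p\Pi(p)(1+g)^{-p/2}e^{W_p/2}\le2eA\,g^{-1/2},
\]
and \(\int g^{-1/2}\Pi(g)\,dg=\pi/(2\sqrt n)\). The part of \eqref{eq:bf} with \(g<4e^2\) has expectation at most \(4e^2/n\). Thus \(\bff_n=O_{\pp}(n^{-1/2})\).
\end{proof}

\subsubsection{Two Auxiliary Bounds}

\begin{lemma}\label{lem:bf}
For fixed \(\epsilon\in(0,1)\) and all \(1\le p<n\),
\[
\log\bff_n\ge\frac{1-\epsilon}2\sum_{j=1}^{n-2}\log\frac1{\tau_{\min(j,p)}}-\frac p2\log\frac2\epsilon-C\log n.
\]
\end{lemma}

\begin{proof}
We first prove an inequality that goes back to \citet{wallace1959}. Put \(a=n-j-\frac12\). The null density of \(\log(\tau_{j-1}/\tau_j)\) is proportional to \(e^{-ay/2}\{\sinh(y/2)\}^{-1/2}\). Its ratio to the density of \(\chi_1^2/a\) is decreasing, so the first law is stochastically smaller. By the definition of \(Q_j\), this gives the deterministic bound \(Q_j\ge(n-j-\frac12)\log(\tau_{j-1}/\tau_j)\). Summation by parts yields
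\[
W_p\ge\sum_{j<p}\log(1/\tau_j)+(n-p-\tfrac12)\log(1/\tau_p).
\]
In \eqref{eq:bf}, keep only this \(p\) and the range \(1/\epsilon\le1+g\le2/\epsilon\). Their joint prior mass is at least \(n^{-3}/C\).
\end{proof}

\begin{lemma}\label{lem:resid}
Let \(\mu\not\equiv0\), \(0<a<b<1\) and \(p=\lceil bn\rceil\). Under \(\pp_{\mu,K}\):
\begin{enumerate}
\item[(i)] \(\tau_p\le Ce_2(\kb(an))\) with probability tending to one.
\item[(ii)] For large \(n\) and all \(u\ge n\), \(\tau_p\le C(u/n)e_1(\kb(an))\) with probability at least \(1-2e^{-u}\).
\item[(iii)] In the regular case, \(\tau_p\le1/(1+\|\mu\|_K^2)+o_{\pp}(1)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Choose \(B\ge1\) with \((1+B^{-2})a<b\). Set \(\kappa=B\kb(an)\) and \(h=\#\{k:\nu_k>\kappa\}\). For large \(n\), \eqref{eq:interlace} gives
\[
h\le(1+B^{-2})(an+1)\le bn,\qquad \sum_{k>h}\nu_k^2\le2\kappa^2(an+1)\le2n\kappa^2.
\]
Let \(\Xi=[\xi_{ik}]_{i\le n,k\le h}\), \(M_h=\diag(\nu_1,\dots,\nu_h)\) and \(\tilde w=(w_1,\dots,w_h)'\). Define \(E\) by
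\[
G-t\,\mathrm{Id}=\Xi M_h\Xi'+E,\qquad t=\sum_{k>h}\nu_k.
\]

We first bound \(E\). The projection of a curve on \(\overline{\mathrm{span}}\{\psi_k:k>h\}\) has a mean \(\mu_+\) and a covariance \(K_+\) satisfying
\[
\|\mu_+\|^2\le\kappa,\quad\|K_+\|\le\kappa,\quad\tr K_+^2\le2n\kappa^2,\quad t=\tr K_++\|\mu_+\|^2.
\]
For a unit vector \(x\in\R^n\), the variable \(x'Ex\) has the law of
\[
\{(x'\one)^2-1\}\|\mu_+\|^2+2(x'\one)\langle\mu_+,Z\rangle+\|Z\|^2-\tr K_+,\qquad Z\sim\gp(0,K_+).
\]
Apply (T1), the Gaussian tail bound and (T3). Note also that \(\one-\Xi\tilde w\) has i.i.d.\ Gaussian entries with second moment \(1-\|\tilde w\|^2\). It follows that, for \(u\ge n\), each of the bounds
\begin{equation}\label{eq:conc}
\|E\|\le C\kappa u,\qquad\|\one-\Xi\tilde w\|^2\le Cu(1-\|\tilde w\|^2)
\end{equation}
fails with probability at most \(e^{-u}\).

Let \(P\) project on \(\mathrm{span}\{v_j:j>p\}\). Since \(p\ge h\), Weyl's inequality gives \(\|P(G-t\,\mathrm{Id})\|\le\|E\|\). Hence \(\|P\Xi M_h\Xi'\|\le2\|E\|\), and also \(\|P\Xi M_h^{1/2}\|^2\le2\|E\|\). We can write
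\[
\Xi\tilde w=(\Xi M_h\Xi')\,\Xi(\Xi'\Xi)^{-1}M_h^{-1}\tilde w=(\Xi M_h^{1/2})M_h^{-1/2}\tilde w.
\]
Since \(n\tau_p=\|P\one\|^2\), we obtain
\begin{equation}\label{eq:tau}
\sqrt{n\tau_p}\le\|\one-\Xi\tilde w\|+\min\left\{\frac{2\|E\|\,\|M_h^{-1}\tilde w\|}{s_{\min}(\Xi)},\ \sqrt{2\|E\|}\,\|M_h^{-1/2}\tilde w\|\right\}.
\end{equation}
A termwise comparison gives, for \(j=1,2\),
\[
1-\|\tilde w\|^2+\kappa^j\|M_h^{-j/2}\tilde w\|^2\le2^je_j(\kappa)\le(2B)^je_j(\kb(an)).
\]
Thus (ii) follows from \eqref{eq:conc} and the second entry of the minimum.

After a rotation of its columns, \(\Xi\) has one column with i.i.d.\ \(\mathcal N(\|\tilde w\|,1-\|\tilde w\|^2)\) entries and \(h-1\) independent standard Gaussian columns. By rotation invariance of the latter, its singular values are distributed as those of a standard Gaussian matrix with one column rescaled by a factor \(1+o_{\pp}(1)\). By (T2), \(s_{\min}(\Xi)\ge\sqrt n/C\) with probability tending to one. Taking \(u=n\) in \eqref{eq:conc} proves (i).

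Finally, Chebyshev's inequality gives \(\|\one-\Xi\tilde w\|^2/n=1-\|w\|^2+o_{\pp}(1)\), and dominated convergence gives \(\kappa\|M_h^{-1}\tilde w\|\to0\). So \eqref{eq:tau} also proves (iii).
\end{proof}

\subsubsection{Proof of Theorems~\ref{th:alt} and~\ref{th:chernoff}(i)}

\begin{proof}
The upper bound in Theorem~\ref{th:alt} follows from Theorems~\ref{th:null} and~\ref{th:stein}. The proof of the latter, given below, is independent of the present argument.

In the regular case, Lemma~\ref{lem:bf} with \(p=\lceil bn\rceil\) and Lemma~\ref{lem:resid}(iii) give
\[
n^{-1}\log\bff_n\ge\tfrac12(1-\epsilon)(1-b)\log(1+\|\mu\|_K^2)-\tfrac b2\log(2/\epsilon)-o_{\pp}(1).
\]
Let \(b\to0\) and then \(\epsilon\to0\).

In the singular case, fix an integer \(L\ge3\) and put \(p_l=\lceil(l+1)n/L\rceil\). Since \(\tau_j\) is nonincreasing, Lemma~\ref{lem:bf} with \(p=n-1\) gives
\begin{equation}\label{eq:riemann}
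\log\bff_n\ge\frac{1-\epsilon}2\left(\frac nL-3\right)\sum_{l=1}^{L-2}\log\frac1{\tau_{p_l}}-Cn.
\end{equation}
Apply Lemma~\ref{lem:resid}(i) with \(a=l/L\) and \(b=(l+1)/L\). By Lemma~\ref{lem:rates}, the right side is at least \((1-\epsilon-o(1))\RS((1-2/L)n)\) with probability tending to one. Taking \(L\) large and \(\epsilon\) small proves Theorem~\ref{th:alt}.

For Theorem~\ref{th:chernoff}(i), use Lemma~\ref{lem:resid}(ii) instead, with \(u=\RC((1-2/L)n)\). Here \(u/n\to\infty\), so \(n\log(Cu/n)=o(u)\). For large \(n\), \eqref{eq:riemann} gives \(\log\bff_n\ge(1-2\epsilon)u\), except with probability \(2Le^{-u}\le e^{-(1-2\epsilon)u}\). If \((1-2\epsilon)(1-2/L)\ge1-\eta\), convexity gives \((1-2\epsilon)u\ge\RC((1-\eta)n)\). This bounds the type II error, and Theorem~\ref{th:null} bounds the type I error.
\end{proof}

\subsection{On Optimality of the Contraction Rates}

\subsubsection{The Information in a Gram Matrix}

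The next result limits how precisely a Gram matrix can locate the values of a linear functional. For a positive definite matrix \(\Sigma\) and a vector \(\theta\ne0\), put
\[
d_\Sigma(\kappa)=\tr\{\Sigma^2(\Sigma^2+\kappa^2)^{-1}\},\qquad e_\Sigma(\kappa)=\kappa^2\,\theta'\Sigma(\Sigma+\kappa)^{-2}\theta.
\]

\begin{proposition}\label{prop:info}
Let \(\gamma\in(0,1]\) and \(N\ge8/\gamma\). Let \(Y_1,\dots,Y_N\) be i.i.d.\ \(\mathcal N(0,\Sigma)\) with Gram matrix \(G\), and let \(\omega\) be an independent random element. Let \(\zeta_i=\theta'Y_i+o_i(\omega)\) for measurable functions \(o_i\), and assume \(\E\|\zeta\|^2\le N/\gamma\). Suppose that a measurable function \(\Phi\) with values in \([0,1]\) satisfies, for some \(\alpha>0\),
\[
\E\,\Phi(G,\omega,\zeta)\ge\gamma,\qquad\E\,\Phi(G,\omega,z)\le\alpha\quad\text{for every }z\in\R^N.
\]
If \(d_\Sigma(\kappa_m)\ge m+\gamma N\) for \(m=1,\dots,N\), then
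\[
\log\frac1\alpha\le\frac12\sum_{m=1}^N\log\frac1{e_\Sigma(\kappa_m)}+CN,
\]
where \(C\) depends only on \(\gamma\).
\end{proposition}

\begin{proof}
Let \(f_0\) be the standard normal density on \(\R^N\), and define
\[
\bar\Phi=\int\Phi(G,\omega,z)f_0(z)\,dz,\qquad f(z|G,\omega)=f_0(z)\,\frac{\Phi(G,\omega,z)+\alpha}{\bar\Phi+\alpha}.
\]
Factor the density \(f\) into successive conditional densities, and write \(f_m\) for the \(m\)-th factor evaluated at \(z=\zeta\). We claim that
\begin{equation}\label{eq:claim}
\E\log_+\{f_m\sqrt{e_\Sigma(\kappa_m)}\}\le C.
\end{equation}
This suffices. Indeed, \(\Phi(G,\omega,\zeta)\ge\gamma/2\) with probability at least \(\gamma/2\). By Markov's inequality, each of the bounds
\[
\bar\Phi\le\frac{8\alpha}\gamma,\qquad\|\zeta\|^2\le\frac{8N}{\gamma^2},\qquad\log f(\zeta|G,\omega)\le\frac12\sum_m\log\frac1{e_\Sigma(\kappa_m)}+\frac{8CN}\gamma
\]
fails with probability at most \(\gamma/8\). At an outcome where all four inequalities hold, the definition of \(f\) gives the result.

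To prove \eqref{eq:claim}, fix \(m\) and \(\kappa=\kappa_m\). Set
\[
A=\Sigma(\Sigma^2+\kappa^2)^{-1},\quad T=A\Sigma,\quad y=A^{1/2}\theta,\quad Z_i=A^{1/2}Y_i\sim\mathcal N(0,T).
\]
Then \(\|T\|\le1\), \(\|A\Sigma^{-1}\|\le\kappa^{-2}\), \(\|A\|\le\kappa^{-1}\), \(\tr T\ge m+\gamma N\) and \(e_\Sigma(\kappa)\le\kappa^2\|y\|^2\).

Let \(P\) be an orthogonal projection of codimension at most \(m\). Then \(t=\tr(PT)\ge\gamma N\ge8\). The eigenvalues of \(PTP\) lie in \([0,1]\), so concavity of the logarithm gives \(\E\exp(-s\|PZ_1\|^2)\le(1+2s)^{-t/2}\). Integrating against \(s\,ds\) yields
\begin{equation}\label{eq:neg}
\E\|PZ_1\|^{-4}\le\frac1{(t-2)(t-4)}\le\frac3{t^2}.
\end{equation}

\emph{Step 1: the first \(m-1\) observations miss a fixed fraction of \(y\).}
Let \(y_i\) be the component of \(y\) orthogonal to \(Z_1,\dots,Z_i\), and let \(u_i=y_i/\|y_i\|\). Let \(P_i\) project on the orthogonal complement of \(y,Z_1,\dots,Z_i\). Then
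\[
\frac{\|y_{i-1}\|^2}{\|y_i\|^2}=1+\frac{(u_{i-1}'Z_i)^2}{\|P_{i-1}Z_i\|^2}.
\]
For \(i<m\), Cauchy--Schwarz and \eqref{eq:neg} bound the conditional mean of the last fraction by \(3/(\gamma N)\). With \(\varrho=\|y_{m-1}\|\), it follows that
\begin{equation}\label{eq:miss}
\E\log(\|y\|/\varrho)\le3/(2\gamma).
\end{equation}

\emph{Step 2: a motion that fixes \(G\) and increases \(\zeta_m\).}
Condition on \(\omega\) and \(Y_1,\dots,Y_{m-1}\). Put
\[
P=P_{m-1},\quad t=\tr(PT),\quad b=A^{1/2}u_{m-1},\quad\Gamma=A^{1/2}PA^{1/2},\quad a=\Gamma Y_m.
\]
By construction \(b'\theta=\varrho\) and \(\Gamma\theta=0\), while \(b'Y_i=0\) and \(\Gamma Y_i=0\) for \(i<m\). Also \(\tr(\Gamma\Sigma)=t\), and
\begin{equation}\label{eq:norms}
b'\Sigma b\le1,\qquad b'\Sigma^{-1}b\le\kappa^{-2},\qquad\Gamma\Sigma\Gamma\preceq\Gamma,\qquad\Gamma\Sigma^{-1}\Gamma\preceq\kappa^{-2}\Gamma.
\end{equation}
Consider the polynomial vector field \(\dot Y_i=(ba'-ab')Y_i\). It vanishes for \(i<m\). Since the same antisymmetric matrix acts on all observations, the derivative of \(G\) along the field is zero. The derivative of \(\zeta_m\) is
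\[
\theta'\dot Y_m=\varrho\,Y_m'\Gamma Y_m=\varrho\|PZ_m\|^2\ge0.
\]

We next bound the Gaussian divergence \(\Delta=\sum_{i\ge m}\Delta_i\), where \(\Delta_i=Y_i'\Sigma^{-1}\dot Y_i-\mathrm{div}_{Y_i}\dot Y_i\). For \(i>m\),
\[
\Delta_i=(b'\Sigma^{-1}Y_i)(a'Y_i)-(a'\Sigma^{-1}Y_i)(b'Y_i).
\]
Given \(Y_m\), these terms are independent and centered. By \eqref{eq:norms},
\[
\E\Delta_i^2\le6\,\E[\kappa^{-2}a'\Sigma a+a'\Sigma^{-1}a]\le12t/\kappa^2.
\]
The remaining term is
\[
\Delta_m=(b'\Sigma^{-1}Y_m)(Y_m'\Gamma Y_m)-(Y_m'\Sigma^{-1}\Gamma Y_m-\tr\Gamma)(b'Y_m)-b'\Gamma Y_m.
\]
Here \(\E(Y_m'\Gamma Y_m)^2\le3t^2\). The centered quadratic form has variance at most \(2\tr(\Gamma\Sigma^{-1}\Gamma\Sigma)\le2t/\kappa^2\). The last summand has variance at most \(b'Ab\le\kappa^{-2}\). Therefore
\[
\E|\Delta|\le(\sqrt{12Nt}+\sqrt3\,t+\sqrt{2t}+1)/\kappa\le Ct/\kappa.
\]

\emph{Step 3: integration by parts.}
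Keep the conditioning of Step 2. For smooth compactly supported \(h\), Gaussian integration by parts gives
\[
\E[\varrho\|PZ_m\|^2h(\zeta_m,G)]=\E\left[\Delta\int_{-\infty}^{\zeta_m}h(s,G)\,ds\right].
\]
Both sides integrate \(h\) against locally finite signed measures, so the identity extends to bounded measurable \(h\) with compact support. Let such functions increase to the \(m\)-th conditional density of \(f\). The inner integral stays in \([0,1]\), so \(\E[\varrho\|PZ_m\|^2f_m]\le Ct/\kappa\). Finally,
\[
f_m\sqrt{e_\Sigma(\kappa)}\le\frac{\kappa\varrho\|PZ_m\|^2f_m}{t}\cdot\frac t{\|PZ_m\|^2}\cdot\frac{\|y\|}\varrho.
\]
The first factor has bounded mean by what we just proved, and the second by \eqref{eq:neg}. Since \(\log_+x\le x\), these bounds and \eqref{eq:miss} prove \eqref{eq:claim}.
\end{proof}

\subsubsection{Reduction of the Singular Case}\label{app:reduction}

Suppose that \(\mu\notin\Hcal(K)\), so \(\|w\|=1\). Let \(X_1,\dots,X_N\) be i.i.d.\ from the \emph{null} law \(\gp(0,M)\), with \(N>n\). The \(\xi_{ik}\) are now independent standard normal variables. Put \(\zeta_i=\sum_kw_k\xi_{ik}\). Then \(\zeta_i\sim\mathcal N(0,1)\) and \(\E[\zeta_iX_i]=\mu\). Hence \(X_i-\zeta_i\mu\sim\gp(0,K)\), independently of \(\zeta\).

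For \(z\in\R^N\) with \(\|z\|^2\ge n\), choose measurably an \(n\times N\) matrix \(O_z\) with orthonormal rows and \(O_zz=\one\). For example, take the first \(n\) rows of a reflection sending \(z\) to \((1,\dots,1,\sqrt{\|z\|^2-n},0,\dots,0)'\). Given \(\zeta=z\), the \(n\) linear combinations \(O_zX\) of the curves are i.i.d.\ \(\gp(\mu,K)\).

Let \(I=\{r+1,\dots,r'\}\). For a test \(\varphi\) on \(n\) curves, define
\[
\Phi(X,z)=\int\varphi(UO_zX)\,dU\quad\text{if }\|z\|^2\ge n,\qquad\Phi(X,z)=0\quad\text{otherwise}.
\]
Here \(U\) is Haar distributed on the orthogonal group of \(\mathrm{span}\{\psi_k:k\in I\}\) and acts on each curve. By invariance, \(\Phi\) depends on \(X\) only through the Gram matrix of the vectors \(Y_i=(\sqrt{\nu_k}\xi_{ik})_{k\in I}\) and the collection \(\omega\) of coordinates outside \(I\). For fixed \(z\), the matrix \(O_z\) maps centered Gaussian samples to samples from the same law. Thus
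\begin{align}
\E_{0,K_0}\Phi(X,z)&\le\alpha(\varphi)\quad\text{for all }z\text{ and }K_0,\label{eq:R1}\\
\E_{0,M}\big[1-\Phi(X,\zeta);\ \|\zeta\|^2\ge n\big]&\le\beta_r(\varphi).\label{eq:R2}
\end{align}

Write \(M_I=\diag(\nu_k)_{k\in I}\) and \(\theta=(w_k/\sqrt{\nu_k})_{k\in I}\), so that \(\zeta_i=\theta'Y_i+o_i(\omega)\). The first \(r\) coordinates contribute \(O(\kappa^j)=o(e_j(\kappa))\) to \(e_j(\kappa)\), by Lemma~\ref{lem:rates}(ii). For any finite set of sufficiently small levels \(\kappa\), we can therefore choose \(r'\) so large that
\begin{equation}\label{eq:trunc}
\sum_{k\in I}w_k^2\left(\frac\kappa{\nu_k+\kappa}\right)^j\ge\frac{e_j(\kappa)}2\quad(j=1,2),\qquad d_{M_I}(\kappa)\ge d(\kappa)-r-1.
\end{equation}
We always choose \(r'=r'(n)\) in this way, and large enough for \(I\) to contain every index used. No constant depends on \(r'\).

\subsubsection{Proof of Theorem~\ref{th:stein}}

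\begin{proof}
In the regular case, write a curve as \(S\mu/\|\mu\|_K\) plus an independent remainder, with \(S=\langle X,\mu\rangle_K/\|\mu\|_K\) defined as a measurable linear functional. The remainder has the same law under \(\gp(\mu,K)\) and \(\gp(0,M)\). The laws of \(S\) are \(\mathcal N(\|\mu\|_K,1)\) and \(\mathcal N(0,1+\|\mu\|_K^2)\), respectively. Their Kullback--Leibler divergence is \(\ell=\frac12\log(1+\|\mu\|_K^2)\). By the law of large numbers for the log-likelihood ratio,
\[
1-\beta\le o(1)+e^{n(\ell+\epsilon)}\alpha(\varphi)
\]
for every \(\epsilon>0\), uniformly in \(\varphi\). This suffices because \(\RS(n)\sim n\ell\).

In the singular case, take \(N=\lceil(1+\epsilon)n\rceil\) and \(\kappa_m=\kb(m+2\epsilon N)\). Since \(\pp(\chi_N^2<n)\to0\), \eqref{eq:R2} gives \(\E\,\Phi(X,\zeta)\ge(1-\beta)/2\) for large \(n\). By \eqref{eq:R1} and \eqref{eq:trunc}, Proposition~\ref{prop:info} applies with \(\Sigma=M_I\) and \(\gamma=\min\{\epsilon,(1-\beta)/2\}\). With Lemma~\ref{lem:rates}, it gives
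\[
\log\frac1{\alpha(\varphi)}\le\frac12\sum_{m=1}^N\log\{1+\delta^2(\kappa_m)\}+CN\le\RS((1+2\epsilon)N+1)+CN.
\]
Taking \(\epsilon\) small proves the first assertion.

For the second, the test \(\{\log B_n>\RS((1+\eta)n)\}\) has size at most \(\exp\{-\RS((1+\eta)n)\}\). If its power stayed bounded away from zero along a subsequence, this would contradict the first assertion with \(\eta/2\).
\end{proof}

\subsection{Near-Perfect Testing}

\subsubsection{Proof of Theorem~\ref{th:chernoff}(ii)}

We alter a bounded number of principal scores so that they encode successive approximations to \(\zeta\). In each altered model the Gram matrix carries information at most about \(\RC(n)\). On the other hand, a mixture of these models has likelihood ratio at most about \(\exp\RC(n)\) with respect to the original one. A test must then incur one of the two errors.

\begin{proof}
Fix an integer \(L\ge4\), and put \(q=\lceil n/(L-1)\rceil\) and \(N=Lq\). Constants below depend only on \(L\), and \(n\) is large. Increasing \(r\) can only decrease \(\beta_r\), so we may assume that
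\begin{equation}\label{eq:rlarge}
\sum_{k\le r}w_k^2>1-1/L\ge n/N.
\end{equation}
We use the reduction of Section~\ref{app:reduction}. From now on, \(w\) denotes \((w_k)_{k\in I}\) and \(\xi\in\R^I\) denotes the standardized scores of one curve.

\emph{Step 1: scales.}
For \(i\ge0\), define
\[
j_i=r+1+i(q+1),\qquad\kappa_*=\max\{\nu_{j_{L+2}},\,\kb((L+2)q)\},\qquad\kappa_i=\max\{\nu_{j_i},\kappa_*\}.
\]
Let \(J\) be the number of \(i\ge0\) with \(\nu_{j_i}>\kappa_*\), so \(1\le J\le L+2\). We call \(j_0,\dots,j_{J-1}\) the \emph{marked} coordinates. Put
\[
\|x\|_\kappa^2=\sum_{k\in I}\frac{\kappa x_k^2}{\nu_k+\kappa},\qquad\rho_i=\|w\|_{\kappa_i},\qquad F_i=\frac{\rho_i^2}{\kappa_i},\qquad\Lambda=q\sum_{h=1}^L\log\frac1{\rho_{h+4}}.
\]
The \(\rho_i\in(0,1]\) are nonincreasing and constant for \(i\ge J\), while the \(F_i\) are nondecreasing. Since \(\|w\|_\kappa^2\) increases and \(\|w\|_\kappa^2/\kappa\) decreases in \(\kappa\),
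\begin{equation}\label{eq:concave}
\|w\|_\kappa^2\ge\min\{\rho_i^2,\kappa F_i\}\quad\text{for all }i\text{ and }\kappa.
\end{equation}

Let \(B^2=8(L+2)\). Fewer than \(j_i\) eigenvalues of \(K\) exceed \(\kappa_i\). Hence, for \(i\le L+4\),
\[
d(B\kappa_i)\le j_i+2d(\kappa_i)/B^2\le j_i+q/4\le(i+1)q.
\]
Thus \(B\kappa_i\ge\kb((i+1)q)\). Lemma~\ref{lem:rates} and \eqref{eq:trunc} now give
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac q2\sum_{h=1}^L\log\{1+D(\kb((h+5)q))\}+CN\le\RC((L+6)q)+CN.
\end{equation}

\emph{Step 2: the altered models.}
Set \(c_*=1/(64(L+2))\) and \(\vartheta=\sqrt{c_*/18}\). Choose numbers \(a_0,\dots,a_{L+3}\) with \(|a_i|=\vartheta^{L+4-i}\) and signs satisfying
\begin{equation}\label{eq:signs}
(-1)^ia_iw_{j_i}\le0\quad\text{for }i<J.
\end{equation}
Note that \(\sum_i|a_i|\le1/4\). For \(i<J\), let \(q_i=q\min(i,L-1)\), and let \(c_i\) be a vector of norm at most one supported on the first \(q_i\) unmarked coordinates of \(I\). These coordinates precede \(j_i\), and \(c_0=0\). Writing \(\mathbf e_k\) for the coordinate vectors, define
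\[
f_i=\mathbf e_{j_i}-c_i,\qquad g_h=w-\sum_{i<h}a_i\rho_if_i,\qquad Z_h=g_h'\xi/\rho_h\quad(1\le h\le J).
\]
Let \(\pp^c\) be the law under which the unmarked coordinates of \(\xi\) and \(Z_1,\dots,Z_J\) are independent standard normal variables. The coordinates outside \(I\) keep their law and remain independent of these, and the \(N\) curves are i.i.d.

This does define a nondegenerate Gaussian law. Indeed, the relations
\begin{equation}\label{eq:digits}
a_i\rho_i(\xi_{j_i}-c_i'\xi)=\rho_iZ_i-\rho_{i+1}Z_{i+1}\quad(1\le i<J),\qquad w'\xi-a_0\rho_0\xi_{j_0}=\rho_1Z_1
\end{equation}
determine first \(\xi_{j_1},\dots,\xi_{j_{J-1}}\) and then \(\xi_{j_0}\). For the last step, \(\kappa_0=\nu_{r+1}\) gives \(\|w\|\le\sqrt2\rho_0\), so \eqref{eq:signs} implies
\[
|a_0|\rho_0\le|w_{j_0}-a_0\rho_0|\le2\rho_0.
\]
The same relations show that the marked coordinates and \(w'\xi\) have variance at most \(C\), uniformly in \(c\). The curves under \(\pp^c\) are centered and satisfy Assumption~\ref{ass:model}, since the \(\psi_k\) are continuous. So \eqref{eq:R1} applies to them.

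\emph{Step 3: the cost of the alteration.}
Let \(\bar\pp\) be the mixture of the \(\pp^c\) in which the \(c_i\) are independent and uniform on their unit balls. By \eqref{eq:digits}, the Jacobian of the map from the marked coordinates to \((Z_1,\dots,Z_J)\) has modulus at most \(2\prod_{i<J}\rho_i/\rho_{i+1}\). Let \(\mathbf Z_h,\boldsymbol\xi_k\in\R^N\) collect the values over the sample. Then
\[
\frac{d\pp^c}{d\pp_{0,M}}\le2^N\prod_{i<J}\left(\frac{\rho_i}{\rho_{i+1}}\right)^N\exp\left\{\frac{\|\boldsymbol\xi_{j_i}\|^2-\|\mathbf Z_{i+1}\|^2}2\right\}.
\]
Let \(\Xi\) be the \(N\times(N-q)\) matrix of the first \(N-q\) unmarked scores, and set
\[
\Omega=\Big\{s_{\min}(\Xi)\ge\frac{\sqrt N}{4L},\quad\sum_{i<J}\|\boldsymbol\xi_{j_i}\|^2\le CN,\quad\|\zeta\|^2\ge n\Big\}.
\]
For large enough \(C\), we have \(\bar\pp(\Omega)\to1\) by (T2), Chebyshev's inequality and \eqref{eq:rlarge}.

Fix data in \(\Omega\) and \(1\le i<J\). The vectors \(\mathbf Z_1,\dots,\mathbf Z_i\) do not depend on \(c_i\). The vector \(\mathbf Z_{i+1}\) is affine in \(c_i\), and its linear part has smallest singular value at least
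\[
s_i=|a_i|\,\frac{\rho_i}{\rho_{i+1}}\,\frac{\sqrt N}{4L}.
\]
The unit ball of \(\R^{q_i}\) has volume at least \((2/\sqrt{q_i})^{q_i}\). Hence the average of \(\exp(-\|\mathbf Z_{i+1}\|^2/2)\) over \(c_i\) is at most
\[
\big(\sqrt{\pi q_i/2}\,/s_i\big)^{q_i}\le(C\rho_{i+1}/\rho_i)^{q_i},
\]
whatever the other vectors \(c_h\) are. Integrate over \(c_{J-1},\dots,c_1\) in that order, and then sum by parts. On \(\Omega\) we get
\begin{equation}\label{eq:cost}
\begin{split}
\log\frac{d\bar\pp}{d\pp_{0,M}}&\le\sum_{i=0}^{L+1}\{N-q\min(i,L-1)\}\log\frac{\rho_i}{\rho_{i+1}}+C_1N\\
&\le q\sum_{h=1}^{L-1}\log\frac1{\rho_h}+q\log\frac1{\rho_{L+2}}+C_1N\le\Lambda+C_1N.
\end{split}
\end{equation}

\emph{Step 4: the ridge risk in an altered model.}
Fix \(c\), and let \(\Sigma\) be the covariance of \(M_I^{1/2}\xi\) under \(\pp^c\). Define
\[
\mathcal E(\kappa)=\min_{y\in\R^I}\left\{\var_c((w-y)'\xi)+\kappa\|M_I^{-1/2}y\|^2\right\}.
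\]
The minimizer is \(y=M_I^{1/2}\Sigma(\Sigma+\kappa)^{-1}\theta\), and its variance term equals \(e_\Sigma(\kappa)\). Using the minimizer for \(\tilde\kappa\) as a candidate at level \(\kappa\) gives
\begin{equation}\label{eq:tangent}
e_\Sigma(\tilde\kappa)\ge\mathcal E(\kappa)-(\kappa/\tilde\kappa)\,\mathcal E(\tilde\kappa).
\end{equation}
We claim the two bounds
\begin{align}
\mathcal E(\kappa_l/a_{l-1}^2)&\le9\rho_l^2&&(1\le l\le L+2),\label{eq:Eup}\\
\mathcal E(\kappa)&\ge c_*a_l^2\min\{\rho_{l+1}^2,\kappa F_l\}&&(0\le l\le L+3,\ \kappa>0).\label{eq:Elow}
\end{align}

For \eqref{eq:Eup}, take \(y=w-g_{\min(l,J)}\), whose variance term is \(\rho_l^2\). Each \(f_i\) has squared norm at most two and is supported where \(\nu_k\ge\kappa_i\). Therefore
\[
\|M_I^{-1/2}y\|\le\sum_{i<l}|a_i|\sqrt{2F_i}\le2|a_{l-1}|\sqrt{2F_l},
\]
which proves \eqref{eq:Eup}.

For \eqref{eq:Elow}, put \(s^2=\mathcal E(\kappa)\) and \(b^2=\min\{\rho_{l+1}^2,\kappa F_l\}\). Let \(y\) be the minimizer. By Step 2 we can write \(w-y=u+\sum_{h=1}^Jt_hg_h\), with \(u\) supported on the unmarked coordinates. The variance term is then \(\|u\|^2+\sum_h\rho_h^2t_h^2\). Set \(\sigma_i=\sum_{h>i}t_h\), so that \(\sigma_J=0\) and
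\[
x:=y+u=(1-\sigma_0)w+\sum_{i<J}\sigma_ia_i\rho_if_i.
\]
Two applications of Cauchy--Schwarz, the first coordinatewise, give
\begin{equation}\label{eq:sigma}
\|x\|_\kappa^2\le\|u\|^2+\kappa\|M_I^{-1/2}y\|^2\le s^2,\qquad\rho_i|\sigma_i-\sigma_0|\le\sum_{h\le i}\rho_h|t_h|\le\sqrt J\,s\quad(i\le J).
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose that \(|\sigma_0|\le\frac12\). We have \(\|f_i\|_\kappa^2\le2\min(1,\kappa/\kappa_i)\), so \eqref{eq:concave} gives \(\rho_i\|f_i\|_\kappa\le\sqrt2\min\{\rho_i,\|w\|_\kappa\}\). By \eqref{eq:sigma},
\[
s\ge\tfrac12\|w\|_\kappa-\tfrac{\sqrt2}4\big(\tfrac12\|w\|_\kappa+\sqrt J\,s\big).
\]
Hence \(s\ge\|w\|_\kappa/(8\sqrt J)\ge b/(8\sqrt J)\), which implies \eqref{eq:Elow}.
\item Suppose that \(|\sigma_0|>\frac12\). We may assume \(s<b/(4\sqrt J)\), since otherwise we are done. Then \(|\sigma_i-\sigma_0|<\frac14\) for \(i\le\min(l+1,J)\). As \(\sigma_J=0\), this forces \(l+1<J\). Both \(\sigma_l\) and \(\sigma_{l+1}\) have the sign of \(\sigma_0\) and modulus at least \(\frac14\). By \eqref{eq:signs}, for one \(i\in\{l,l+1\}\) the two terms of
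\[
x_{j_i}=(1-\sigma_0)w_{j_i}+\sigma_ia_i\rho_i
\]
have nonnegative product. For that \(i\),
\[
s^2\ge\frac{\kappa x_{j_i}^2}{\kappa_i+\kappa}\ge\frac{a_i^2}{32}\min\{\rho_i^2,\kappa F_i\}\ge\frac{a_l^2b^2}{32},
\]
which again implies \eqref{eq:Elow}.
\end{itemize}

Now let \(1\le l\le L+2\), \(\kappa=\kappa_{l+1}\) and \(\tilde\kappa=\kappa_l/a_{l-1}^2\). By \eqref{eq:Eup}, the choice of \(\vartheta\), and \eqref{eq:Elow},
\[
(\kappa/\tilde\kappa)\,\mathcal E(\tilde\kappa)\le9\vartheta^2a_l^2\kappa_{l+1}F_l\le\tfrac12\mathcal E(\kappa_{l+1}).
\]
Using \eqref{eq:Elow} with index \(l+1\) gives \(\mathcal E(\kappa_{l+1})\ge c_*a_{l+1}^2\rho_{l+2}^2\). Insert both bounds in \eqref{eq:tangent}. Since \(e_\Sigma(\kappa)/\kappa^2\) is decreasing in \(\kappa\), we conclude that
\begin{equation}\label{eq:risk}
e_\Sigma(\kappa_l/B)\ge\rho_{l+2}^2/C\qquad(1\le l\le L+2).
\end{equation}

\emph{Step 5: conclusion.}
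The principal submatrix of \(\Sigma\) on the unmarked coordinates is the same as that of \(M_I\). By interlacing, \(d_\Sigma\ge d_{M_I}-J\). For \(l\le L+2\), the level \(\kappa_l\) equals either \(\nu_{j_l}\) or \(\kb((L+2)q)\). In the first case \(d_{M_I}(\kappa_l/B)\ge lq(1-B^{-2})\), and in the second \eqref{eq:trunc} applies. Either way,
\begin{equation}\label{eq:dim}
d_\Sigma(\kappa_l/B)\ge(l-1)q.
\end{equation}

Suppose that \(\beta_r(\varphi)\le\exp\{-\Lambda-(C_1+1)N\}\). By \eqref{eq:R2} and \eqref{eq:cost},
\[
\E_{\bar\pp}[1-\Phi(X,\zeta)]\le1-\bar\pp(\Omega)+e^{-N}\le\tfrac12.
\]
So \(\E_{\pp^c}\Phi(X,\zeta)\ge\frac12\) for some \(c\). Apply Proposition~\ref{prop:info} to this model, using the level \(\kappa_{h+2}/B\) for the observations with \((h-1)q<m\le hq\), \(h=1,\dots,L\). Its hypotheses hold for some \(\gamma=\gamma(L)\), by \eqref{eq:R1}, \eqref{eq:dim} and the variance bounds of Step 2. With \eqref{eq:risk}, it gives \(\log(1/\alpha(\varphi))\le\Lambda+CN\).

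Every test therefore satisfies \(\alpha(\varphi)+\beta_r(\varphi)\ge\exp(-\Lambda-CN)\). Since \((L+6)q/n\to(L+6)/(L-1)\), the theorem follows from \eqref{eq:Lambda} by taking \(L\) large.
\end{proof}

\end{document}
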